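# Oscillations and chaos from risk aversion in SIS epidemics on two undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network actSIS model, infection spreads over a contact network, and populations reduce their contacts in response to what they observe over a communication network. For identical populations on undirected regular graphs, the uniform endemic equilibrium (UEE) can lose stability in a secondary bifurcation. Only real eigenvalues can cross, and published simulations settle to a nonuniform steady state. We ask whether the epidemic must settle. If the two networks coincide, we prove that every solution that stays near the UEE approaches the set of equilibria. If they may differ, we fix any smooth risk aversion strategy that can destabilize the UEE, and any odd vector field on a sphere. We construct two simple undirected regular graphs for which the secondary bifurcation creates a small invariant sphere that attracts almost all nearby solutions. The sphere carries the given vector field, up to a time scale and an arbitrarily small $C^1$ error. Thus the UEE can give way directly to a periodic orbit or a chaotic attractor. For the standard saturating strategies, the two graphs can share all but an arbitrarily small fraction of their edges.

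## I. Introduction

Whether an endemic disease stays at a constant level or returns in waves is a basic question for an epidemic model. In the classical network SIS model, every solution converges to an equilibrium [1]. Behavioral feedback can change this. Oscillations have been found when risk averters interact with risk tolerators [2] and when two communities respond to each other asymmetrically [3]. Chaos has been found when behavior is combined with seasonality and several pathogens [4]. A homogeneous, well-mixed population of risk averters, however, has an endemic equilibrium that is stable whenever it exists [2].

Bizyaeva, Ordorica Arango, Zhou, Levin, and Leonard [5] introduced the *network actSIS* model, in which a *contact network* carries infection and a *communication network* carries observations. For identical risk averters on undirected regular graphs, they showed that the uniform endemic equilibrium (UEE) can lose stability as the transmission rate grows. In their simulations it is replaced by a nonuniform steady state. Later work couples the infection to opinions about risk [6].

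In this paper we ask what this secondary bifurcation can create. Steady states are the natural guess, since all links are reciprocal, all populations follow one rule, and no Hopf bifurcation of the UEE is possible. The guess is correct when the two networks coincide. It fails for suitably chosen pairs of networks.

The closest result we know is due to Nijholt, Pereira, Queiroz, and Turaev [7]. For diffusively coupled identical systems, they obtain arbitrary Taylor coefficients on a center manifold, and hence chaos, by choosing the coupling and the nonlinearity of the nodes. Here the node equations are given, and only two unweighted graphs are chosen. Realizing vector fields on center manifolds is an established method for parabolic equations [8]. Direct bifurcations to invariant spheres and to chaos are known for equivariant normal forms [9], [10]. Pattern-forming instabilities with distinct network layers are studied in [11], [12].

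We make three contributions. First, for coinciding networks, we find a Lyapunov function that excludes sustained oscillations near the UEE. Second, for two networks, we show that the cubic term of the bifurcation can approximate any homogeneous cubic vector field in any dimension. This holds for every smooth strategy that can destabilize the UEE on some pair of undirected regular graphs. Third, we use this freedom to prescribe, up to a small error, the dynamics that attract almost every solution near the UEE just after the bifurcation.

## II. Background

### A. Notation and preliminaries

We write $|x|$ for the Euclidean norm, $x\circ y$ for the entrywise product, and $x^2=x\circ x$. For a symmetric matrix, $M<0$ and $M\le0$ mean negative definite and negative semidefinite. A *cubic* is a homogeneous polynomial map $\mathbb R^n\to\mathbb R^n$ of degree three. Cubics are compared by their coefficients. A vector field $F$ on the unit sphere $S^k\subset\mathbb R^{k+1}$ is *odd* if $F(-u)=-F(u)$.

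A *regular pair* consists of two connected, undirected, regular graphs on the same nodes, without loops or multiple edges. Their adjacency matrices are $A,\hat A$ and their degrees are $d,\hat d$.

### B. Invariant manifolds

We use two standard facts.

**(F1)** [13, Ch. 5], [14]. Near an equilibrium of a smooth family of vector fields there is a parameter-dependent center manifold of any prescribed finite smoothness. Every solution that stays near the equilibrium for $t\ge0$ is asymptotic to a solution on this manifold. If no eigenvalue has positive real part, there are local $C^1$ coordinates $(z,z^s)$ in which $z$ obeys the reduced equation on the center manifold and $|z^s|$ decreases exponentially.

**(F2)** [15], [16]. Let $\Sigma$ be a compact connected manifold of equilibria with no normal eigenvalue on the imaginary axis. It has a neighborhood $\mathcal O$ with the following property. Every sufficiently $C^1$-close vector field has an invariant manifold near $\Sigma$, which depends continuously on the field in the $C^1$ topology. Forward orbits that remain in $\mathcal O$ lie on its stable manifold, a $C^1$ manifold whose codimension is the number of unstable normal eigenvalues. If this number is zero, the invariant manifold is asymptotically stable and attracts $\mathcal O$.

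## III. Network actSIS Model

Let $p_j$ and $p_{sj}$ be the actual and perceived infection levels of population $j$. For identical populations on a regular pair, the model of [5] is

$$\dot p_j=\bar\beta(1-p_j)\alpha(p_{sj})(Ap)_j-\delta p_j,\qquad \tau_s\dot p_{sj}=-p_{sj}+\frac{(\hat Ap)_j}{\hat d},\tag{1}$$

with $\bar\beta,\delta,\tau_s>0$. Throughout, the strategy $\alpha:[0,1]\to[0,1]$ is $C^1$, and on $(0,1)$ it is smooth with $\alpha'<0$.

The UEE $p=p_s=q\mathbf 1$, with $0<q<1$, occurs at

$$\bar\beta(q)=\frac{\delta}{d(1-q)\alpha(q)}.$$

This function has positive derivative and increases from the epidemic threshold $\bar\beta^*=\bar\beta(0)$ to infinity. We may therefore use $q$ as the bifurcation parameter. Define

$$e(q)=-\frac{q\alpha'(q)}{\alpha(q)},\qquad \theta(q)=\frac q{1-q},\qquad \kappa(q)=1+\theta(q).$$

Put $C=A/d$, $W=\hat A/\hat d$ and $\tau=\delta\tau_s$. With $p=q(\mathbf 1+x)$, $p_s=q(\mathbf 1+y)$, and time measured in units of $1/\delta$, the model becomes

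$$\dot x_j=f\big(x_j,y_j,(Cx)_j\big),\qquad \tau\dot y=Wx-y,\tag{2}$$

where

$$f(x,y,c)=(1-\theta x)\frac{\alpha(q+qy)}{\alpha(q)}(1+c)-1-x=-\kappa x-ey+c+\cdots.$$

We also consider (2) for arbitrary symmetric stochastic matrices $C,W$. The stability of the UEE is governed by

$$L(q)=C-e(q)W-\kappa(q)I.$$

We use two conditions on the strategy, of which the second implies the first.

- **(H1)** $e(q)>\theta(q)$ for some $q\in(0,1)$.
- **(H2)** $e(q)>1+\kappa(q)$ for some $q\in(0,1)$.

The saturating strategies used in [5] are

$$\alpha_A(q)=\frac{\mu^\nu(1-q)^\nu}{q^\nu(1-\mu)^\nu+\mu^\nu(1-q)^\nu},\qquad 0<\mu<1,\quad \nu>1.$$

For these, $e=\nu(1-\alpha_A)\kappa$. Letting $q\to1$ shows that all of them satisfy (H2).

## IV. Theoretical results for general regular graphs

We begin with the linearization. For $\delta=1$, the quantity $(1-q)\lambda_{\max}(L(q))$ is the stability function of [5, Theorem V.4]. We derive the criterion by the classical argument for damped mechanical systems, which also locates the nonreal eigenvalues.

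**Lemma IV.1 (Spectrum at the UEE).** *Let $C,W$ be symmetric and stochastic, and let $J$ be the Jacobian of (2) at the origin.*

1. *Every nonreal eigenvalue of $J$ has negative real part.*
2. *$J$ has a positive eigenvalue if and only if $L$ does.*
3. *$\ker J=\{(x,Wx):Lx=0\}$, and a zero eigenvalue of $J$ is semisimple.*

*Proof.* Eliminating $y$ shows that $\zeta\neq-1/\tau$ is an eigenvalue exactly when

$$\tau\zeta^2I+\zeta\big(I+\tau(\kappa I-C)\big)-L\tag{3}$$

is singular. A unit null vector $x$ gives $\tau\zeta^2+b\zeta=x^*Lx$, where $b>1$ because $\kappa>1$. The coefficients are real, so a nonreal root has real part $-b/(2\tau)$. A positive root requires $x^*Lx>0$.

Conversely, if $L$ has a positive eigenvalue, the least eigenvalue of (3) is negative at $\zeta=0$. It is positive for large $\zeta$, so it vanishes at some $\zeta>0$.

The right and left null vectors of $J$ are $(x,Wx)$ and $(x,-e\tau x)$ with $x\in\ker L$. Their pairing is $|x|^2+\tau x^T(\kappa I-C)x$. This form is positive definite, so zero is semisimple. ∎

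**Corollary IV.1.** *If (H1) fails, the UEE is locally exponentially stable for every regular pair and every $\bar\beta>\bar\beta^*$. If (H2) fails and $\hat A=A$, then $J$ never has an eigenvalue with positive real part.*

*Proof.* For a unit vector $x$ we have $x^TLx\le1+e-\kappa=e-\theta$. Equality requires $Cx=x$ and $Wx=-x$. This is impossible, since $Cx=x$ makes $x$ constant. Thus $L<0$ if $e\le\theta$. If $C=W$, then $\lambda_{\max}(L)\le|1-e|-\kappa$, which gives the second claim. ∎

**Theorem IV.2 (One network gives only steady states).** *Let $\hat A=A$, and fix $\delta,\tau_s>0$ and $\bar\beta_0>\bar\beta^*$. The UEE at $\bar\beta_0$ has a neighborhood $U$ such that, for $\bar\beta$ near $\bar\beta_0$, every solution of (1) that stays in $U$ for $t\ge0$ approaches the set of equilibria.*

*Proof.* If $L$ is nonsingular at $\bar\beta_0$, the UEE is hyperbolic by Lemma IV.1, and such solutions converge to it. Otherwise $W$ acts on $\ker L$ as the scalar $w=\kappa/(1-e)$. Since $|w|\le1<\kappa$ and $e>0$, we have $e>1$ and $w<0$.

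Because $e\ne1$, the equation $f(x,g,g)=0$ defines a smooth function $g(x)$ near zero, depending on $q$. Set

$$H(x)=\tfrac12x^TWx-\sum_j\int_0^{x_j}g(s)\,ds.$$

Then $(Cx)_j-g(x_j)=\partial_jH$ and $y_j-g(x_j)=\partial_jH-\tau\dot y_j$. Suppose the state and parameter are within $r$ of their reference values. The mean value theorem gives

$$\dot x_j=(1-e+O(r))\,\partial_jH+(e+O(r))\,\tau\dot y_j.$$

On the center manifold the velocity is tangent to the manifold, so $\dot y=w\dot x+O(r)|\dot x|$ by Lemma IV.1. There we obtain

$$\dot H=\left(\frac{1-e\tau w}{1-e}+O(r)\right)|\dot x|^2.$$

For small $r$ this is negative except at equilibria. LaSalle's principle and (F1) complete the proof. ∎

We now allow two networks. We say that a regular pair has a *secondary bifurcation with cubic term $P$* if there is $q_2\in(0,1)$ such that the following hold for all $\delta,\tau_s>0$, with $\bar\beta_2=\bar\beta(q_2)$.

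- The UEE is locally exponentially stable for $\bar\beta^*<\bar\beta<\bar\beta_2$.
- In suitable coordinates, the reduced equation on the center manifold at $q_2$ is

$$\dot z=\sigma(q)z+P(z)+R(z,q),\qquad \sigma(q_2)=0<\sigma'(q_2),\tag{4}$$

where $R$ is $C^4$ and $R=O(|q-q_2||z|^2+|z|^4)$.

For real numbers $a,w$, put

$$\lambda(q)=a-we(q)-\kappa(q).$$

With $\psi=q^2\alpha''(q)/(2\alpha(q))$ and all functions evaluated at $q_2$, put

$$b_0=-\theta\kappa-e\kappa w+(\psi-e^2)w^2,\qquad b_1=-e\kappa+2(\psi-e^2)w.\tag{5}$$

**Lemma IV.3 (The cubic term).** *Let $C,W$ be symmetric and stochastic, with $L=L(q_2)\le0$ and $E=\ker L\ne\{0\}$. Assume that $C=aI$ and $W=wI$ on $E$, that $\lambda'(q_2)>0$, and that $\xi^2\perp E$ for all $\xi\in E$. Then, for every $\tau>0$, the reduced equation has the form (4) on $E$, with*

$$P(\xi)=\Pi\big[\xi\circ(b_1Wh+b_2h+b_3\xi^2)\big],\qquad Lh=-b_0\xi^2,\quad h\perp E.\tag{6}$$

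*Here $\Pi$ is the orthogonal projection onto $E$, and $b_2,b_3$ depend only on $\alpha,q_2,w$.*

The calculation is given in the Appendix. Formula (6) has the form $\Pi[\xi\circ M\xi^2]$, where $M$ involves the product of $W$ and the pseudoinverse of $L$. If $C$ and $W$ commute, then $M$ is symmetric and $P$ is the gradient of $\frac14(\xi^2)^TM\xi^2$. Otherwise $M$ need not be symmetric, although both networks are. The next section exploits this asymmetry.

## V. Prescribed dynamics in network actSIS epidemics

We first choose where the UEE will lose stability.

**Lemma V.1 (Choice of crossing).** *Assume (H1). There are rational $a,w\in(-1,1)$ and $q_2\in(0,1)$ such that*

$$\lambda<0\text{ on }[0,q_2),\qquad \lambda(q_2)=0<\lambda'(q_2),\qquad b_0b_1\ne0.\tag{7}$$

*Under (H2), $|a-w|$ can be made arbitrarily small.*

*Proof.* At $(a,w)=(1,-1)$ we have $\lambda=e-\theta$, and at $(-1,-1)$ we have $\lambda=e-1-\kappa$. Choose $(a,w)\in(-1,1)^2$ near the appropriate corner, so that $\lambda$ is positive somewhere. By Sard's theorem we may take $a$ to be a regular value of $we+\kappa$ on $(0,1)$. Since $\lambda(0)=a-1<0$, the first zero $q_2$ satisfies the first two conditions in (7). These conditions are open in $(a,w)$, and $q_2$ varies continuously.

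Move $(a,w)$ slightly along the line $a-we(q_2)=\kappa(q_2)$. This keeps $q_2$ fixed. By (5), $b_0$ and $b_1$ are then polynomials in $w$ with nonzero constant terms, so we can arrange $b_0b_1\ne0$. Finally, pass to a nearby rational pair. ∎

Next we construct weighted networks. The idea is to add weakly damped modes that are driven by $\xi^2$. The communication network feeds these modes back through a matrix $K$ that we are free to choose.

**Lemma V.2 (Weighted networks).** *Let $a,w,q_2$ be as in Lemma V.1, let $P$ be a cubic on $\mathbb R^n$, and let $\varepsilon>0$. There are symmetric stochastic matrices $C,W$ with positive rational entries such that:*

1. *the hypotheses of Lemma IV.3 hold with $\dim E=n$;*
2. *the cubic (6) is within $\varepsilon$ of $P$ in suitable linear coordinates;*
3. *$L(q)<0$ for $0<q<q_2$;*
4. *$\sum_j|c_{ij}-w_{ij}|\le2|a-w|+\varepsilon$ for every $i$.*

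*Proof. Step 1: a reference pair.* Let $m=1+n(n+1)/2$, and index the nodes by $(i,s_1,s_2)\in\{0,\dots,m-1\}\times\{\pm1\}^2$. Every vector has a unique expansion

$$x(i,s_1,s_2)=x_0(i)+s_1x_1(i)+s_2x_2(i)+s_1s_2x_3(i).$$

We write matrices in blocks with respect to $(x_0,x_1,x_2,x_3)$. This change of basis is rational and is orthogonal up to a scalar. Let $T$ be the permutation matrix that reverses both signs. For $|r|<1$ set

$$B(r)=\max(r,0)\,I+\max(-r,0)\,T+\frac{1-|r|}{4m}\mathbf 1\mathbf 1^T.$$

This matrix is positive, symmetric, stochastic and block diagonal. It acts as $1$ on constants, as $r$ on blocks 1 and 2, and as $|r|$ on the orthogonal complement of these spaces. On the same three spaces, $L_0(q)=B(a)-eB(w)-\kappa I$ acts as

$$-(e+\theta),\qquad \lambda(q),\qquad -\ell(q),\tag{8}$$

where $\ell=\kappa+e|w|-|a|\ge1-|a|>0$. In Steps 2 and 3, all functions of $q$ are evaluated at $q_2$.

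*Step 2: the perturbation.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. Let $\Phi_0$ be the $m\times n$ matrix whose row $0$ is zero and whose other rows are $(\mathbf e_i+\mathbf e_j)^T$, $i\le j$. Put $\Phi=\Phi_0(\Phi_0^T\Phi_0)^{-1/2}$ and denote its rows by $\phi_i^T$. Then $\Phi^T\Phi=I$, the projection $\Phi\Phi^T$ is rational, and $\phi_0=0$. The matrices $\phi_i\phi_i^T$, $i\ge1$, form a basis of the symmetric $n\times n$ matrices.

Let $Z=I_m-\mathbf 1\mathbf 1^T/m$, and let $K$ be an $m\times m$ matrix with zero row and column sums. For $\eta>0$, obtain $C$ from $B(a)$ and $W$ from $B(w)$ by changing only the following blocks:

$$\begin{aligned}W_{02}=W_{20}^T&=\eta K,& C_{02}=C_{20}^T&=\eta(eK+Z),\\ C_{11}&=aI-\eta(I-\Phi\Phi^T),& C_{22}&=(a-2\eta^2/\ell)I.\end{aligned}\tag{9}$$

Both matrices are symmetric and fix $\mathbf 1$. They are positive for small $\eta$.

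We have $L_{11}=-\eta(I-\Phi\Phi^T)$ and $L_{33}=-\ell I$. On blocks 0 and 2, $L$ equals

$$\begin{pmatrix}-\ell Z-(e+\theta)(I-Z)&\eta Z\\ \eta Z&-(2\eta^2/\ell)I\end{pmatrix}.\tag{10}$$

The Schur complement of the lower right block is $-G$, where $G=\frac\ell2Z+(e+\theta)(I-Z)$. Hence (10) is negative definite. It follows that $L\le0$ and

$$E=\{\xi=(0,\Phi z,0,0):z\in\mathbb R^n\}.$$

On $E$ we have $C=aI$ and $W=wI$. Also $\xi^2=(g,0,0,0)$ with $g=(\Phi z)^2$, so $\xi^2\perp E$. This proves 1.

*Step 3: the cubic term.* Substitution in (10) shows that

$$h=b_0\,(G^{-1}g,\ 0,\ \eta^{-1}Zg,\ 0).$$

Since $KZ=K$, we get $(Wh)_0=b_0(W_{00}G^{-1}g+Kg)$. Multiplication by $\xi$ sends block 2 to block 3, which $\Pi$ annihilates. In the coordinate $z$, the cubic (6) is therefore

$$P_0(z)+b_0b_1\sum_{i,j\ge1}K_{ij}(\phi_j^Tz)^2\,\phi_i\phi_i^Tz,\tag{11}$$

where $P_0$ depends on neither $K$ nor $\eta$.

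Put $Y=(P-P_0)/(b_0b_1)$ and $V(z)=z^TY(z)$, and define

$$S(z)=\tfrac12(DY+DY^T)-\tfrac16\nabla^2V.$$

Euler's identity gives $DY\,z=3Y$ and $\nabla^2V\,z=3\nabla V$. Also $DY^Tz=\nabla V-Y$. Thus $S(z)z=Y(z)$.

The matrix $S(z)$ is symmetric, and its entries are quadratic forms in $z$. By the basis property of the $\phi_i\phi_i^T$, there are numbers $K_{ij}$ with

$$S(z)=\sum_{i,j\ge1}K_{ij}(\phi_j^Tz)^2\phi_i\phi_i^T.$$

Choose row $0$ and column $0$ of $K$ to make all row and column sums vanish. Then (11) equals $P$ for every $\eta$.

*Step 4: stability before $q_2$.* We claim that 3 holds for every symmetric stochastic pair that is sufficiently close to $(B(a),B(w))$ and has $L(q_2)\le0$.

Suppose not. The vector $\mathbf 1$ is always an eigenvector of $L(q)$ with negative eigenvalue. So there are sequences of such pairs $(C,W)\to(B(a),B(w))$, of levels $q\in(0,q_2)$, and of unit vectors $x\perp\mathbf 1$, with $x^TL(q)x\ge0$. Pass to convergent subsequences. By (7) and (8), $q\to q_2$ and the limit of $x$ lies in blocks 1 and 2. Hence $x^TWx\to w$, and

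$$0\ge\frac{x^T(L(q_2)-L(q))x}{q_2-q}\longrightarrow\lambda'(q_2)>0,$$

a contradiction. Thus 3 holds for small $\eta$. So does 4, since each row of $B(a)-B(w)$ has absolute sum at most $2|a-w|$.

*Step 5: rational entries.* Fix a small rational $\eta$. In (9), replace $K,e,\ell$ by close rational approximations, keeping the row and column sums of $K$ zero. Blocks 1 and 3 do not change, and $L(q_2)$ stays negative definite on blocks 0 and 2. Hence $E$ is unchanged, (6) varies continuously, and Step 4 still applies. ∎

**Theorem V.3 (Realization of cubic terms).** *Assume (H1). For every cubic $P$ on $\mathbb R^n$ and every $\varepsilon>0$, there is a regular pair with $d=\hat d$ that has a secondary bifurcation with cubic term within $\varepsilon$ of $P$. Under (H2), the pair can be chosen so that every node has at least $(1-\varepsilon)d$ neighbors common to both graphs.*

*Proof.* Take $C,W$ from Lemma V.2, and let $D$ be a common denominator of their entries. Let $\Gamma=\mathbb Z_2^l$, with $Q=2^l$ large, and let $d$ be the largest multiple of $D$ below $Q$. Order $\Gamma\setminus\{0\}$ uniformly at random, and let $\Gamma_r$ consist of the first $r$ elements.

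For a nontrivial character $\chi$, the sum $\chi(\Gamma_r)=\sum_{g\in\Gamma_r}\chi(g)$ has mean $-r/(Q-1)$. By Hoeffding's inequality for sampling without replacement [17], it deviates from its mean by more than $Q^{2/3}$ with probability at most $2\exp(-Q^{1/3}/2)$. There are fewer than $Q^2$ pairs $(\chi,r)$. For large $Q$ we can therefore fix an ordering with $|\chi(\Gamma_r)|\le Q^{2/3}+1$ for all of them.

Replace each node $i$ by the class $\{i\}\times\Gamma$. Join $(i,g)$ to $(j,g')$ in $A$ if $g+g'\in\Gamma_{dc_{ij}}$, and in $\hat A$ if $g+g'\in\Gamma_{dw_{ij}}$. Both graphs are simple, undirected and $d$-regular.

On vectors that are constant on each class, $A/d$ and $\hat A/d$ act as $C$ and $W$. On vectors $x_i\chi(g)$ with $\chi$ nontrivial, $A/d$ acts by the matrix $(\chi(\Gamma_{dc_{ij}})/d)_{ij}$, whose norm is $O(Q^{-1/3})$. The same bound holds for $\hat A/d$.

For large $Q$, the eigenvalue $d$ of each graph is thus simple, so both graphs are connected. Moreover, on the orthogonal complement of the class-constant vectors, the new matrix $L(q)$ is negative definite for all $q\in[0,q_2]$. Class-constant vectors are closed under entrywise products. Properties 1–3 of Lemma V.2 therefore pass to the graphs, and Lemmas IV.1 and IV.3 give the bifurcation.

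The sets $\Gamma_r$ are nested, so a node in class $i$ has $d\sum_j\min(c_{ij},w_{ij})$ common neighbors. Under (H2), Lemma V.1 and property 4 make this sum arbitrarily close to one. ∎

It remains to find a cubic with the desired dynamics. We use the familiar device of representing monomials by extra variables [18], arranged so that almost every solution reaches the correct values.

**Lemma V.4 (A cubic with a prescribed attracting sphere).** *Let $F$ be an odd $C^1$ vector field on $S^k$, $k\ge1$, and let $\varepsilon>0$. There are $n$, $\eta>0$, and a cubic $P$ on $\mathbb R^n$ with $z^TP(z)\le-|z|^4/2$, with the following property.*

*Let $X$ be a vector field with $X(0)=0$ that is sufficiently $C^1$-close to $z+P(z)$ on $\mathcal B=\{|z|\le3\}$. Then $X$ has an asymptotically stable invariant sphere in $\{\frac12<|z|<2\}$ that attracts almost every point of $\mathcal B$. The flow on this sphere is $C^1$-conjugate to that of $\eta\tilde F$, where $\|\tilde F-F\|_{C^1}<\varepsilon$.*

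*Proof.* Approximate $F$ in $C^1$ by a polynomial map and take its odd part. Multiplying the homogeneous parts by powers of $|u|^2$ gives a homogeneous map $\Psi$ of degree $2r+1\ge3$. We may assume that $F_0(u)=\Psi(u)-(u^T\Psi(u))u$ satisfies $\|F_0-F\|_{C^1}<\varepsilon/2$ on $S^k$.

Let $z=(u,v)$, where $u\in\mathbb R^{k+1}$, $v=(v_1,\dots,v_r)$ and $v_j\in(\mathbb R^{k+1})^{\otimes(2j+1)}$. Set

$$v_0=u,\qquad V_j(u)=3^{-j}u^{\otimes(2j+1)},\qquad \varrho=\sum_{j=1}^r9^{-j},$$

and write $V=(V_1,\dots,V_r)$. Choose a linear map $M$ with $MV_r(u)=\Psi(u)$. Define $X_\eta(z)=z+P(z)$ by

$$\begin{aligned}\dot u&=(1-|u|^2)u+\eta\big(|u|^2Mv_r-(u^TMv_r)u\big),\\ \dot v_j&=(1-3|u|^2-|v|^2/\varrho)v_j+u\otimes u\otimes v_{j-1}.\end{aligned}\tag{12}$$

The term containing $\eta$ is orthogonal to $u$, and $\sum_j|v_j||v_{j-1}|\le|v|^2+|u|^2/2$. Hence

$$z^TP(z)\le-\tfrac12|u|^4-2|u|^2|v|^2-|v|^4/\varrho\le-\tfrac12|z|^4.$$

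In particular, $\mathcal B$ is forward invariant for all fields near $X_0$.

*The case $\eta=0$.* There are two spheres of equilibria,

$$\Sigma=\{(u,V(u)):|u|=1\},\qquad \Sigma'=\{(0,v):|v|^2=\varrho\}.$$

The symmetric part of $\partial\dot v/\partial v$ is at most $(1-2|u|^2)I$. Indeed, $|v|^2v$ is the gradient of a convex function, and the tensor terms contribute a matrix of norm at most $|u|^2$.

If $u(0)\ne0$, then $u(t)$ converges to $\omega=u(0)/|u(0)|$. The $v$ equation is then eventually a uniform contraction, and its right side at $v=V(\omega)$ tends to zero. So $v(t)\to V(\omega)$, and $\Sigma$ attracts $\{u\ne0\}$.

The normal eigenvalues of $\Sigma$ are $-2$ and those of $\partial\dot v/\partial v$, which have real part at most $-1$. The normal eigenvalues of $\Sigma'$ are $-2$ and $1$, the latter with multiplicity $k+1$. Let $\mathcal O,\mathcal O'$ be the neighborhoods given by (F2).

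*Attraction for nearby fields.* Let $X$ be near $X_0$, with $X(0)=0$. In the region $|u|<\rho$,

$$z^TX(z)=|z|^2\Big(1-|z|^2/\varrho+O\big(\rho^2+\|X-X_0\|_{C^1}\big)\Big).$$

Fix $\rho$ small. For $X$ close enough to $X_0$, every nonzero orbit that stays in this region eventually stays in $\mathcal O'$. By (F2), such orbits start in a countable union of $C^1$ manifolds of positive codimension, which is a null set.

Every other nonzero orbit meets the compact set $\mathcal B\cap\{|u|\ge\rho\}$. The flow of $X_0$ carries this set into $\mathcal O$ in a fixed time, and so does the flow of every nearby field. Thus the continuation $\Sigma_X$ of $\Sigma$ attracts almost every point of $\mathcal B$.

*The flow on the sphere.* The map $\pi(z)=u/|u|$ restricts to a diffeomorphism $\Sigma_X\to S^k$. Its inverse $\iota_X$ depends continuously on $X$ in $C^1$, and so does the induced field $(D\pi\,X)\circ\iota_X$. With $\omega=\pi(z)$, equation (12) gives

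$$D\pi\,X_\eta=\eta|u|\big(Mv_r-(\omega^TMv_r)\omega\big).$$

As $\eta\to0$, the map $\iota_{X_\eta}$ converges in $C^1$ to $\omega\mapsto(\omega,V(\omega))$. The induced field divided by $\eta$ therefore converges to $F_0$ in $C^1$. Fix $\eta$ small, and then take $X$ close to $X_\eta$. ∎

**Theorem V.5 (Prescribed dynamics at the secondary bifurcation).** *Assume (H1). Let $F$ be an odd $C^1$ vector field on $S^k$, $k\ge1$, and let $\varepsilon>0$. There is a regular pair with $d=\hat d$ such that, for all $\delta,\tau_s>0$, the following hold for some $\bar\beta_2>\bar\beta^*$ and some neighborhood $U$ of the UEE at $\bar\beta_2$.*

1. *The UEE is locally exponentially stable for $\bar\beta^*<\bar\beta<\bar\beta_2$.*
2. *For every $\bar\beta>\bar\beta_2$ sufficiently close to $\bar\beta_2$, system (1) has an asymptotically stable invariant $k$-sphere at distance of order $(\bar\beta-\bar\beta_2)^{1/2}$ from the UEE. It attracts Lebesgue almost every initial condition in $U$.*
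3. *The flow on this sphere is $C^1$-conjugate to that of $c\tilde F$, where $\|\tilde F-F\|_{C^1}<\varepsilon$ and the constant $c>0$ is of order $\bar\beta-\bar\beta_2$.*

*Under (H2), the pair can be chosen so that every node has at least $(1-\varepsilon)d$ neighbors common to both graphs.*

*Proof.* Take $P$ from Lemma V.4. Theorem V.3 gives a regular pair whose cubic term $\tilde P$ is as close to $P$ as we wish. It also gives 1 and the claim about common neighbors. We may assume $z^T\tilde P(z)\le-|z|^4/3$.

For small $\sigma>0$, solutions of (4) satisfy

$$z^T\dot z\le2\sigma|z|^2-\tfrac14|z|^4$$

on a ball whose radius does not depend on $\sigma$. Every solution in that ball therefore enters $\{|z|\le3\sqrt\sigma\}$.

Rescale $z$ by $\sqrt\sigma$ and time by $1/\sigma$. The vector field becomes $z+\tilde P(z)+O(\sqrt\sigma)$ in $C^1(\mathcal B)$, and it vanishes at zero. Lemma V.4 now gives 2 and 3 on the center manifold, since $\sigma$ is of order $\bar\beta-\bar\beta_2$.

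In the coordinates $(z,z^s)$ of (F1), a solution approaches the sphere whenever its $z$ component does. The exceptional set is null by Fubini's theorem. ∎

The hypothesis (H1) cannot be weakened, since without it the UEE is always stable by Corollary IV.1. Each strategy therefore either never destabilizes the UEE on a regular pair, or produces all the dynamics of Theorem V.5 on suitable pairs. The graphs do not depend on $\tau_s$, so no long observation delay is needed.

## VI. Examples and Future Work

**Corollary VI.1 (Oscillations and chaos).** *Assume (H1), as holds for every strategy $\alpha_A$. Each of the following occurs on some regular pair, for all $\bar\beta$ slightly above the value $\bar\beta_2$ at which the UEE first loses stability.*

1. *The unstable UEE is the only equilibrium in a fixed neighborhood $U$. Almost every solution starting in $U$ converges to one periodic orbit, whose period is of order $(\bar\beta-\bar\beta_2)^{-1}$.*
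2. *System (1) has an attractor topologically equivalent to any prescribed hyperbolic attractor of a smooth flow on a compact manifold.*

*Proof.* 1) Identify $\mathbb R^2$ with $\mathbb C$, and apply Theorem V.3 to $P(z)=(-1+\mathrm i)|z|^2z$. The field $z+P(z)$ has a hyperbolic source and a hyperbolic limit cycle that attracts the rest of $\mathcal B$. This persists under small $C^1$ perturbations. The estimate and rescaling in the proof of Theorem V.5 give the claim.

2) Embed the manifold in an open hemisphere of some $S^k$. Extend its vector field to a tubular neighborhood with contracting normal directions, cut it off inside the hemisphere, and extend it oddly. The given set is a hyperbolic attractor of the resulting field $F$. Hyperbolic attractors persist up to topological equivalence under small $C^1$ perturbations [19, Ch. 18], so Theorem V.5 applies. ∎

For a chaotic example, take the geodesic flow on the unit tangent bundle of a compact hyperbolic surface. In case 1, the period diverges at onset, which distinguishes these oscillations from those born in a Hopf bifurcation.

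Our graphs are specially constructed so that several eigenvalues cross together. When only one crosses, the center manifold is one-dimensional and only equilibria bifurcate, consistent with the simulations in [5]. Our results are also local, and we do not estimate the size of $U$ or of the interval of $\bar\beta$. It remains open how small the graphs can be, and whether oscillations occur on typical random regular pairs.

## VII. Discussion

We studied what can replace the uniform endemic state among identical risk averters on undirected regular graphs. When populations observe exactly their contacts, solutions that stay near the UEE approach steady states. When the two networks differ, the bifurcation can produce, up to a small error and a time scale, any odd flow on a sphere. For the saturating strategies, an arbitrarily small fraction of mismatched links suffices on suitably chosen graphs. Sustained or irregular waves in this model therefore do not require seasonality, differing attitudes to risk, or one-way links.

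## Appendix

### Center manifold reduction for Lemma IV.3

Since $\lambda(q_2)=0$, we have $ew=a-\kappa<0$ at $q_2$. Hence $\gamma=1-e(q_2)\tau w>0$. By Lemma IV.1, the center subspace is $\{(\xi,w\xi):\xi\in E\}$. We use $\xi=\gamma^{-1}\Pi(x-e(q_2)\tau y)$ as the coordinate on the center manifold.

The origin is an equilibrium for every $q$, and $E\oplus E$ is invariant under its Jacobian. By (3), the linear part of the reduced equation is $\sigma(q)I$, where $\sigma$ is the root near zero of

$$\tau\sigma^2+\big(1+\tau(\kappa(q)-a)\big)\sigma=\lambda(q).$$

Thus $\sigma(q_2)=0$ and $\sigma'(q_2)=\lambda'(q_2)/\gamma>0$.

Now set $q=q_2$. Let $f_2$ and $f_3$ be the quadratic and cubic parts of $f$, so that

$$f_2(x,y,c)=\theta e\,xy-\theta\,xc-e\,yc+\psi y^2.$$

Since $\Pi L=0$, equation (2) gives

$$\gamma\dot\xi=\Pi\big[(f_2+f_3)(x,y,Cx)\big]+O(|\xi|^4),\tag{13}$$

with the functions applied entrywise. Write the center manifold as

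$$x=\xi+h+O(|\xi|^3),\qquad y=w\xi+\tilde h+O(|\xi|^3),$$

where $h,\tilde h$ are quadratic in $\xi$.

Using $a=\kappa+ew$, we find $f_2(1,w,a)=b_0$. The quadratic term of (13) is therefore $b_0\Pi\xi^2=0$. It follows that $\dot x$ and $\dot y$ are $O(|\xi|^3)$ on the center manifold. The quadratic terms of (2) then give $\tilde h=Wh$ and $Lh=-b_0\xi^2$. The definition of $\xi$ gives $0=\Pi(h-e\tau Wh)=\gamma\Pi h$, so $h\perp E$.

With $f_3$ and the derivatives of $f_2$ evaluated at $(1,w,a)$, the cubic term of (13) is

$$\Pi\big[\xi\circ(\partial_xf_2\,h+\partial_yf_2\,Wh+\partial_cf_2\,Ch+f_3\,\xi^2)\big].$$

Substituting $Ch=\kappa h+eWh-b_0\xi^2$ yields (6), with

$$b_1=\partial_yf_2+e\,\partial_cf_2,\qquad b_2=\partial_xf_2+\kappa\,\partial_cf_2,\qquad b_3=f_3-b_0\,\partial_cf_2.$$

Since $\partial_yf_2=\theta e-ea+2\psi w$ and $\partial_cf_2=-\theta-ew$, this value of $b_1$ agrees with (5). Taylor's theorem in $(\xi,q)$ and the scaling $\xi=\sqrt\gamma\,z$ give (4). ∎
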